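# Learning a Halfspace Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptron-like algorithms perform a long chain of updates, each of which waits for the previous one. We show that no learner of noiseless halfspaces can avoid such a chain, whatever the form of its hypothesis. Assuming subexponential hardness of learning parity with noise, a learner with polynomial work, polylogarithmic parallel time and 51% accuracy would give circuits of polylogarithmic depth to all of P. More precisely, evaluating a circuit of size $s$ and depth $h$ reduces to predicting a single label on data of margin $\gamma$, where $\log(1/\gamma)\le h\,\mathrm{polylog}\,s$. The cryptographic assumption may be replaced by the worst-case assumption that constant-depth circuits cannot be learned with quasi-polynomial work. We also give a learner with quasi-polynomial work which shows that the resulting lower bound, nearly linear in $\log(1/\gamma)$, is tight.

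## 1 Introduction

The perceptron separates a training set of relative margin $\gamma$ after at most $\gamma^{-2}$ updates [19]. Its descendants, such as the perceptron with dynamic margin of Panagiotakopoulos and Tsampouka [20], also approximate the maximum margin and aim at short training times on massive datasets. In all of them each update depends on the outcome of the last. It is natural to ask whether this is a feature of these algorithms or of linear classification itself.

The chain can certainly be shortened. Following Freund's work on boosting [11], Long and Servedio [18] obtained parallel time $\tilde O(\gamma^{-1})$, and Karmarkar, O'Carroll and Sidford [14] recently reached $\tilde O(\gamma^{-2/3})$. In dimension $d$, interior point methods need $\tilde O(\sqrt d\log(1/\gamma))$ stages [17].

The known lower bounds restrict the learner. The P-hardness of linear programming [10] obstructs parallel learners that must output a hyperplane, as Vitter and Lin [27] observed. Hardness of this kind can disappear when other hypotheses are allowed [21]. Other bounds concern boosting of a black-box weak learner [13, 18] or a single round of statistical queries [7]. Hardness results that allow arbitrary hypotheses, such as Daniely's [8], require label noise. They hold against all efficient algorithms, so they cannot apply to separable data.

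In the present work we prove a lower bound for separable data which restricts neither the hypothesis nor the access to the examples. To our knowledge it is the first such bound. We start from a linear function which is hard to learn only because it occasionally errs. We then record its errors inside the example, encrypted by other functions of the same kind, and arrange these functions along the wires of a circuit. The data turn out to be perfectly separable if the circuit accepts and unpredictable if it rejects.

Several ingredients are borrowed. Deriving hardness of learning from encryption goes back to Kearns and Valiant [15]. The treatment of AND and OR gates follows Yao's computational secret sharing (see [26]). Combining cryptography with the worst-case sequentiality of P is the approach of Bitansky et al. [3] to time-lock puzzles. Signalling the errors of a polynomial is an idea of Braverman [6].

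Section 2 gives the model, the assumptions and the construction. Section 3 proves the lower bound, which is our main result. Section 4 shows that it is tight, and Sect. 5 states what remains open.

## 2 Motivation of the Construction

An example is a pair $(x,l)$ with $x\in\{0,1\}^d$ and $l=\pm1$. Its reflected pattern is $y=lx$. A bias is represented by a constant coordinate. A distribution of examples has *margin* $\gamma$ if some $a\neq0$ satisfies
$$a\cdot y\ge\gamma\sqrt d\,\|a\|$$
on its support. By Cramer's rule every separable distribution has margin $2^{-O(d\log d)}$. We therefore take $\gamma$ to be a power of two with $2^{-O(d\log d)}\le\gamma\le1/2$.

Circuits are non-uniform and have fan-in two unless stated otherwise. Their size includes the inputs. Quasi-polynomial in $s$ means $2^{\mathrm{polylog}\,s}$.

A *$(d,\gamma,\alpha)$-learner* is a randomized circuit which receives $m$ independent examples and the vector $x$ of one more. For every distribution of margin $\gamma$ it must output the missing label with probability at least $1/2+\alpha$. Its *time* is its depth and its *work* is its size. The evaluation of the hypothesis is thus counted. Otherwise a learner could simply postpone all its computation.

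We need one of the following two hardness assumptions.

**(H1)** There are constants $0<\tau<1/2$ and $\beta>1/2$ such that the following holds for all large $\kappa$. Let $u\in\{0,1\}^\kappa$ be uniform, and consider independent samples $(a,\ a\cdot u+e \bmod 2)$ with $a$ uniform and $e$ Bernoulli$(\tau)$. No circuit of size $2^{\kappa^\beta}$ distinguishes these from uniform strings with advantage $2^{-\kappa^\beta}$.

**(H2)** There is a constant $\Delta$ with the following property. Let $\mathcal C_n$ be the class of unbounded fan-in circuits of depth $\Delta$ with at most $n$ AND and OR gates over the literals of $n$ variables. For every quasi-polynomial bound and all large $n$, no randomized circuit within that size learns $\mathcal C_n$ with success probability $9/10$ under all distributions.

Assumption (H1) is a customary subexponential form of the hardness of learning parity with noise (cf. [28]). The best known attack takes time $2^{O(\kappa/\log\kappa)}$ [4]. Assumption (H2) is a worst-case statement. Even for $\Delta=2$ the best algorithm we know of takes time $2^{\tilde O(n^{1/3})}$ [16].

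We use both assumptions only through the following object.

**Definition 1.** A *$(D,W,M,\eta)$-source* is a joint distribution of a key $w\in\mathbb Z^D$ with $\|w\|_1\le W$, where $W$ is a positive integer, and $M$ pairs $(v_i,b_i)\in\{0,1\}^D\times\{0,1\}$. A pair is *faulty* if $w\cdot v_i\ne b_i$, and the expected number of faulty pairs must be at most $\eta M$.

The source is *$(S,\delta)$-hiding* if no circuit of size $S$ distinguishes, with advantage greater than $\delta$, the list of pairs from the same list with the $b_i$ replaced by fresh uniform bits.

A pair encrypts a bit $\mu$ as $(v,c)$ with $c=b\oplus\mu$. Unless the pair is faulty,
$$\mu=c+(1-2c)\,w\cdot v. \tag{1}$$
Without faults, linear algebra would break the source. Anyone who is told which pairs are faulty can break it as well.

Suppose, then, that we encrypt the label with one key and use a second key to encrypt a flag. The flag is normally zero, but it reveals the label when the first key errs. A hyperplane can give the flag a large weight and so overrule the error. The errors of the second key are flagged by a third, and so on. If the last flag is written in the clear, the data are separable and the keys can be broken one after another. If it is omitted, none of them can be broken. We replace this chain by a circuit, so that deciding which case holds amounts to evaluating the circuit.

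Let $C$ be a monotone circuit of size at most $s$ and depth at most $h$, in which each AND and OR gate has two distinct predecessors. Fix an assignment to its inputs, which makes every gate true or false. The *level* of a gate is the length of the longest path to it from an input. We append an OR gate $*$ of level $h+1$ whose only predecessor is the output gate.

We build $N$ examples. Every gate $g\ne *$, inputs included, draws independently a key $w_g$ and $M=2(s+1)N$ pairs from the source. It allots $2(s+1)$ of the pairs to each example. Within an example we call these pairs the *slots* of $g$. For every gate $g'$, two of them are reserved under the names $(g',+)$ and $(g',-)$.

**Construction of one example**

1. Choose the label $l$ uniformly.
2. A gate *errs* if one of its slots in this example is faulty. The gate $*$ always errs. The *flag* $f_g^{\pm}$ equals 1 if $g$ errs and $l=\pm1$, and equals 0 otherwise.
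3. Dispatch each flag $f=f_g^\pm$ as follows.
   - If $g$ is a true input, write down $f$. If it is a false input, write down 0.
   - If $g$ is an OR gate, make $f$ the message of slot $(g,\pm)$ of each predecessor.
   - If $g$ is an AND gate, draw a fresh uniform bit $r$. Make $r$ and $r\oplus f$ the messages of slot $(g,\pm)$ of the two predecessors, respectively.
4. Give the remaining slots the message 0. For every slot $(v,b)$ with message $\mu$, write down $(v,b\oplus\mu)$.
5. Let $z$ consist of all written bits and a constant 1, padded with zeros to length $2(s+1)^2(D+1)$. Output $(x,l)$ with $x=z^{\otimes4}$.

Every polynomial of degree at most four in $z$ is a linear form in $x$. We set
$$d=\big(2(s+1)^2(D+1)\big)^4,\qquad K=160(s+1)W^2, \tag{2}$$
and let $\gamma$ be the largest power of two not exceeding $K^{-h-2}d^{-1/2}$.

## 3 Theoretical Analysis

We treat the two possible outputs of $C$ in turn. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

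**Lemma 1.** *If $C$ outputs 1, then the $N$ examples have margin $\gamma$ for every outcome of the random choices.*

*Proof.* For each true gate $g$, including $*$, we define integer polynomials $\hat f_g^\pm(z)$ that are meant to recover its flags.

- For an input we use the written bit.
- For an OR gate we choose a true predecessor and apply (1) to its slot $(g,\pm)$.
- For an AND gate both predecessors are true. We apply (1) to both slots, obtaining polynomials $\hat\mu$ and $\hat\mu'$, and take $\hat\mu+\hat\mu'-2\hat\mu\hat\mu'$.

The right side of (1) has degree two and weight at most $4W$. Hence $p_g=\hat f_g^+-\hat f_g^-$ has degree at most four and weight at most $80W^2$. If no true predecessor of $g$ errs in an example, then $p_g=l$ when $g$ errs and $p_g=0$ otherwise. Put
$$P=\sum_{g\ \mathrm{true}}K^{\,h+1-\mathrm{level}(g)}\,p_g .$$
This polynomial is the same for all examples, and its weight is at most $K^{h+2}$.

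Fix an example, and let $j$ be the least level of a true gate that errs in it. Such a gate exists because $*$ is true and errs. The true gates below level $j$ contribute zero to $lP$. Those at level $j$ contribute 0 or $K^{h+1-j}$, and at least one contributes the latter. The remaining gates contribute in absolute value at most
$$80(s+1)W^2K^{h-j}=\tfrac12K^{h+1-j}.$$
Thus $lP$ is a positive integer. The coefficient vector $a$ of $P$ satisfies $a\cdot y\ge1$ and $\|a\|\le K^{h+2}$, which gives margin $\gamma$. ∎

Consider now a learner with $m$ examples and work $S_0$. In one *trial* we construct the $N$ examples and draw $m+1$ of them uniformly with replacement. We then check whether the learner predicts the last label correctly. Below, $c_0$ is a sufficiently large absolute constant.

**Lemma 2.** *If $C$ outputs 0 and the source is $(c_0(S_0+MD),\delta)$-hiding, then a trial succeeds with probability at most*
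$$\frac12+\frac m{2N}+s(s+1)\eta+s\delta .$$

*Proof.* We go through the false gates $g\ne*$ in order of increasing level and make two changes in all examples:

(a) the flags of $g$ are set to zero;

(b) the bits $b$ in the slots of $g$ are replaced by fresh uniform bits.

After both changes, each new bit $b$ is used only in the written bit $b\oplus\mu$. That written bit is therefore uniform and independent of everything else, whatever $\mu$ is.

Change (a) does not alter the joint distribution of the examples. If $g$ is an input, its flags were not written. If $g$ is an OR gate, all its predecessors are false and have been processed, so the messages sent to them are irrelevant. If $g$ is an AND gate, at least one predecessor is false and has been processed. At most one of $r$ and $r\oplus f$ then matters, and each of them alone is a fresh uniform bit.

After change (a), the trial depends on the sample drawn by $g$ only through its list of pairs. Indeed, the key $w_g$ was used only to determine the flags of $g$. All other random choices, including the messages in the slots of $g$, are independent of that sample.

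Suppose that change (b) moved the success probability by more than $\delta$. By averaging, the same would hold for some fixed value of all the other choices. Every bit of every $z$ is then a constant, a bit of the list or the negation of such a bit. Every input of the learner is a conjunction of at most four of these. The trial is therefore a circuit of size $O(S_0+MD)$, which contradicts the hiding property. All these changes together thus move the success probability by at most $s\delta$.

Finally, $*$ is a false OR gate, so we may apply change (a) to it at no cost. Now a label influences its vector $x$ only if a true gate errs in that example.

Call the trial *bad* if the test index occurs among the $m$ training indices, or if a true gate errs in the test example. This event is independent of the labels and has probability at most $m/N+s\eta M/N$. If the trial is not bad, the test label is independent of the learner's input. The success probability is consequently at most $\frac12+\frac12\big(m/N+2s(s+1)\eta\big)$. ∎

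The two lemmas yield the reduction.

**Theorem 1.** *Let $d$ and $\gamma$ be as in Sect. 2, and suppose there is a $(d,\gamma,\alpha)$-learner with $m$ examples, work $S_0$ and time $t$. Set*
$$N=\lceil4m/\alpha\rceil,\qquad M=2(s+1)N,\qquad \eta=\frac{\alpha}{8s(s+1)},\qquad\delta=\frac\alpha{4s}.$$
*Suppose there is a $(D,W,M,\eta)$-source that is $(c_0(S_0+MD),\delta)$-hiding. Then every monotone circuit of size at most $s$ and depth at most $h$ has an equivalent circuit of size $O(sS_0/\alpha^2)$ and depth $t+O(\log(s/\alpha))$.*

*Proof.* If $C$ outputs 1, Lemma 1 shows that the uniform distribution on the $N$ examples has margin $\gamma$. A trial then succeeds with probability at least $1/2+\alpha$. If $C$ outputs 0, Lemma 2 bounds this probability by $1/2+\alpha/2$.

Run $O(s/\alpha^2)$ independent trials, and accept if the fraction of successes exceeds $1/2+3\alpha/4$. By Hoeffding's inequality the error probability is below $2^{-s}$ for each assignment. The distribution of the random choices does not depend on the assignment. Hence one value of these choices works for all assignments, and we fix it.

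The assignment enters the construction only through the flags of the input gates. Every bit of every $z$ is therefore now a constant or an input variable of $C$. The learner's inputs are computed in constant depth, and the successes are counted in depth $O(\log(s/\alpha))$. ∎

It remains to supply sources. The first uses the fact that a concentrated sum takes few values, so that its parity has low degree with high probability [1, 8].

**Lemma 3.** *Assume (H1), fix $1<\rho<2\beta$ and let $\eta=s^{-\Theta(1)}$. There are $D$ and $W$, quasi-polynomial in $s$, with the following property. If $d$ is given by (2) and $M,S,1/\delta\le2^{O((\log d)^\rho)}$, then an $(S,\delta)$-hiding $(D,W,M,\eta)$-source exists for all large $s$.*

*Proof.* Choose a constant $p>4$ with $\rho(1/2+2/p)<\beta$, and put $\kappa=\lceil\log^ps\rceil$. Choose an odd $r=O(\log s)$ such that the majority of $r$ Bernoulli$(\tau)$ bits equals 1 with probability at most $\eta/2$.

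Draw one secret $u$. For each pair, draw a uniform bit $b$ and $r$ samples as in (H1). Add $b$ to the last bit of each sample, obtaining
$$(a_j,c_j),\qquad c_j=a_j\cdot u+e_j+b \bmod 2,\qquad j=1,\dots,r.$$

Consider the integers $\sigma_j=c_j+\sum_iu_ia_{ji}$. By Hoeffding's inequality there is an interval of $k+1$ consecutive integers, with $k=O(\sqrt{\kappa\log s})$, which depends only on $u$ and contains all the $\sigma_j$ with probability at least $1-\eta/2$.

Newton's forward difference formula gives a polynomial of degree at most $k$ which equals $\sigma\bmod2$ on this interval. It is an integer combination of binomial coefficients, with coefficients at most $2^k$ in absolute value. Substituting $\sigma_j$ gives a multilinear polynomial in $(a_j,c_j)$ of degree at most $k$. Its values on the cube are integers of magnitude $\kappa^{O(k)}$. By Möbius inversion it has integer coefficients and weight $\kappa^{O(k)}$.

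Substitute these $r$ polynomials into the multilinear polynomial for majority, which has integer coefficients and weight at most $4^r$. The result has degree at most $rk$ and equals $b$ with probability at least $1-\eta$. Let $v$ list all monomials of degree at most $rk$ in the bits of $(a_j,c_j)_{j\le r}$, and let $w$ be the coefficient vector of the result. This is a source with
$$\log(DW)=O(rk\log\kappa)=O\big(\sqrt\kappa\,\log^{3/2}s\,\log\log s\big).$$
For large $s$ we obtain $\log d\le\kappa^{1/2+2/p}$, and hence $M,S,D,1/\delta\le2^{o(\kappa^\beta)}$.

If the samples are replaced by uniform strings, the vectors $v$ become independent of the bits $b$. The two lists of Definition 1 then have the same distribution. By (H1), this replacement changes the acceptance probability of a circuit of size $S$ on either list by at most $2^{-\kappa^\beta}$. Its advantage is thus at most $2^{1-\kappa^\beta}\le\delta$. ∎

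The second source comes from worst-case hardness. This is possible because Theorem 1 never needs to sample the source efficiently. The passage from distinguishing to learning is the one used by Vadhan [24].

**Lemma 4.** *Assume (H2) and let $\eta=s^{-\Theta(1)}$. There are $D$ and $W$, quasi-polynomial in $s$, with the following property. If $M,S,1/\delta$ obey any fixed quasi-polynomial bound, then an $(S,\delta)$-hiding $(D,W,M,\eta)$-source exists for all large $s$.*

*Proof.* We recall the probabilistic polynomials of [2, 23]. In a circuit $F\in\mathcal C_s$, replace an OR of inputs $p_i$ by
$$1-\prod_{j=1}^r\Big(1-\sum_{i\in I_j}p_i\Big).$$
The sets $I_j$ are random, with $O(\log s)$ independent sets for each of the densities $1,\frac12,\frac14,\dots,\Theta(1/s)$. If some input is true, then with probability at least $1-\eta/s$ some $I_j$ contains exactly one true input. AND gates are treated dually.

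The resulting integer polynomial agrees with $F$ on any fixed input with probability at least $1-\eta$. Since the depth is constant, both its degree and the logarithm of its weight are polylogarithmic in $s$. Let $\Phi(\xi)\in\{0,1\}^D$ list all monomials in $\xi\in\{0,1\}^s$ up to that degree, and let $W$ bound the weight.

Consider the following finite game. One player chooses $F\in\mathcal C_s$ and $\xi_1,\dots,\xi_M$, and the other chooses a circuit $A$ of size at most $S+1$. The payoff is the value of $A$ on the list $(\Phi(\xi_i),F(\xi_i))_i$ minus its mean value when the labels are uniform.

Suppose the first player has a mixed strategy which keeps the payoff at most $\delta$. We draw the pairs from this strategy, and let $w$ be the coefficient vector of a random polynomial for $F$. This is the required source. The extra gate allows negation, so both signs of the advantage are covered.

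Otherwise, by the minimax theorem, some mixture of circuits has payoff above $\delta$ against every $(F,\xi_1,\dots,\xi_M)$. By Hoeffding's inequality and a union bound, a uniform mixture of $\mathrm{poly}(s,M,1/\delta)$ of these circuits has payoff at least $\delta/2$ against all of them.

Given $M$ examples labelled by $F$ and a test point, choose a position $i$ uniformly and put the test point there. Replace the labels at positions $i,\dots,M$ by uniform bits. Output the bit at position $i$ if the mixture accepts, and its complement otherwise. The advantages for the different $i$ telescope. The prediction is therefore correct with probability at least $1/2+\delta/(2M)$, for every $F$ and every distribution.

Boosting [11] raises this probability to $9/10$ with an overhead polynomial in $s,S,M,D$ and $1/\delta$. For large $s$ this contradicts (H2). ∎

We can now state the main result.

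**Theorem 2.** *Assume either (H1) and $1<\rho<2\beta$, or (H2) and any constant $\rho>1$. For all large $s$ and all $1\le h\le s$ there are $d$ and $\gamma$ with*
$$s\le d\le2^{\mathrm{polylog}\,s},\qquad h\le\log(1/\gamma)\le h\,\mathrm{polylog}\,s,$$
*for which the following holds. If a $(d,\gamma,1/s)$-learner has work at most $2^{(\log d)^\rho}$ and time $t$, then every Boolean circuit of size $s$ and depth $h$ has an equivalent circuit of size $2^{\mathrm{polylog}\,s}$ and depth $t+O(\log s)$.*

*Proof.* De Morgan's laws turn the circuit into a monotone circuit in the literals, of size at most $2s$ and depth at most $h$. Apply Theorem 1 with size $2s$ and $\alpha=1/s$, taking the source from Lemma 3 or Lemma 4.

In both lemmas $D$ and $W$ are chosen before $M$, so $d$ and $\gamma$ do not depend on the learner. Since $m\le S_0\le2^{(\log d)^\rho}$, the quantities $M$, $c_0(S_0+MD)$ and $1/\delta$ are all $2^{O((\log d)^\rho)}$, as the lemmas require. The bounds on $d$ and $\gamma$ follow from (2). ∎

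To obtain a lower bound we must assume that some computation is sequential. We consider a weak and a strong form of this assumption.

**(S1)** Some language in P has no circuits of polylogarithmic depth.

**(S2)** Some family of circuits of depth $h$ and size $h^{O(1)}$ requires depth $h^{1-o(1)}$ in every equivalent family of quasi-polynomial size.

The usual candidate for both is repeated squaring modulo a composite integer [22].

**Corollary 1.**

1. *Assume (S1) and either (H1) or (H2). Then halfspaces over $\{0,1\}^d$ cannot be learned to accuracy 51% with polynomial work in polylogarithmic time.*
2. *Assume (H2). Then halfspaces can be learned to accuracy 51% in polylogarithmic time if and only if every language in P has circuits of polylogarithmic depth.*
3. *Assume (S2) and the hypothesis of Theorem 2. There are a constant $c>0$ and an infinite sequence of pairs $(d,\gamma)$, with $\log(1/\gamma)\ge2^{(\log d)^c}$, along which every learner with accuracy 51% and work at most $2^{(\log d)^\rho}$ needs time*
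$$\big(\log(1/\gamma)\big)^{1-o(1)}.$$

*Proof.* Part 1 follows from Theorem 2 with $h=s$, because $\mathrm{polylog}\,d=\mathrm{polylog}\,s$.

A learner with polylogarithmic time has quasi-polynomial work once unused gates and examples are deleted. This gives one direction of part 2. Conversely, one can predict in polynomial time by finding a hyperplane consistent with $O(d)$ examples. If (S1) fails, this procedure has circuits of polylogarithmic depth.

For part 3, apply Theorem 2 to the family in (S2). We get $t\ge h^{1-o(1)}$, while $\log(1/\gamma)=h^{1+o(1)}$ and $\log d\le\mathrm{polylog}\,h$. ∎

*Remark 1.* The converse in part 2 uses no assumption. Thus (S1) is necessary for any result that excludes polylogarithmic time without restricting the work.

## 4 Efficient Parallel Implementation

The bound in part 3 of Corollary 1 is far below the running times quoted in Sect. 1. We now show that under (H2) and (S2) it is nevertheless the true complexity. This requires a learner whose time is linear in $\log(1/\gamma)$ and whose work is bounded independently of $\gamma$.

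We use a spectral filter on polynomial features, a tool from robust learning (see, e.g., [12]). Its rounds are controlled by a trace potential as in [9]. Here the filter compares the patterns with their mirror images.

Let $d$ be large, $k=4\lceil\log_2d\rceil$ and $m=4^{k^2}$. Put
$$\phi(y)=(1,y,y^{\otimes2},\dots,y^{\otimes k})\in\mathbb R^n,\qquad n\le2d^k.$$
Further, set $\lambda=\gamma^{2k}/8$, $\Lambda=mn/\lambda$, $q=\lceil8\ln(en)\rceil$ and $L=\lceil q\ln(q\ln\Lambda)\rceil$.

Initially all $m$ training patterns are *active*. A *phase* starts by computing
$$B=\lambda I+\sum_{y\ \mathrm{active}}\phi(-y)\phi(-y)^{\mathsf T}$$
and then performs the following *round* $L$ times.

1. Compute $A=\sum_{y\ \mathrm{active}}\phi(y)\phi(y)^{\mathsf T}$ and $Q=B^{-1}(AB^{-1})^{q-1}$. Let $f(y)=\phi(y)^{\mathsf T}Q\phi(y)$, which is nonnegative.
2. Let $\nu_\pm(\theta)$ be the number of active $y$ with $f(\pm y)>\theta$. Choose the least $\theta\ge0$ with $\nu_+(\theta)\ge\frac98\nu_-(\theta)$.
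3. Record $(f,\theta)$, and deactivate every $y$ with $\max\{f(y),f(-y)\}>\theta$.

The least $\theta$ exists because $\nu_\pm$ are right-continuous step functions that eventually vanish.

**Lemma 5.** *At the end of a phase the matrix $A$ of the surviving patterns satisfies $A\preceq1.28\,B$.*

*Proof.* Let $A_i$ be the matrix $A$ after $i$ rounds. In round $i+1$, the minimality of $\theta$ gives
$$\operatorname{tr}(QA_{i+1})\le\int_0^\theta\nu_+\le\frac98\int_0^\infty\nu_-\le\frac98\operatorname{tr}(QB).$$
With $X_i=\frac89B^{-1/2}A_iB^{-1/2}$, this reads $\operatorname{tr}(X_i^{q-1}X_{i+1})\le\operatorname{tr}X_i^{q-1}$.

We have $0\preceq X_{i+1}\preceq X_i$. If $v$ is a unit eigenvector of $X_{i+1}$ with eigenvalue $\zeta$, Jensen's inequality gives
$$v^{\mathsf T}X_i^{q-1}v\ge(v^{\mathsf T}X_iv)^{q-1}\ge\zeta^{q-1}.$$
Hence $\operatorname{tr}X_{i+1}^q\le\operatorname{tr}(X_i^{q-1}X_{i+1})$.

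By the power mean inequality, the numbers $T_i=n^{-1}\operatorname{tr}X_i^q$ therefore obey $T_{i+1}\le T_i^{1-1/q}$. Since $T_0\le\Lambda^q$, we obtain $T_L\le e$ and $\|X_L\|\le(en)^{1/q}\le e^{1/8}$. Finally, $\frac98e^{1/8}<1.28$. ∎

**Lemma 6.** *No pattern is active after $O(k^3\log(1/\gamma))$ phases.*

*Proof.* Scale the separating vector so that $\|a\|=d^{-1/2}$. Then $\xi=a\cdot y$ lies in $[\gamma,1]$. At the start of a phase with a nonempty active set, let $\mu_j=\sum\xi^j$ over that set, and let $\bar\xi$ be the largest value of $\xi$ in it. By the Cauchy–Schwarz inequality the ratios $r_j=\mu_{j+1}/\mu_j$ are nondecreasing, and they are at most $\bar\xi$.

We claim that some $j\in\{0,\dots,k-1\}$ satisfies
$$\mu_{2j+1}\ge\tfrac12\sqrt{\mu_{2j}\mu_{2j+2}}. \tag{3}$$
Otherwise $r_{2j}<r_{2j+1}/4$ for all these $j$. It follows that $r_{2j+1}\le4^{j+1-k}\bar\xi$ and $r_{2j}<4^{j-k}\bar\xi$. Multiplying gives $\mu_{2k}/\mu_0<4^{-k^2}\bar\xi^{\,2k}$. This is impossible, since $\mu_{2k}\ge\bar\xi^{\,2k}$ and $\mu_0\le m$.

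For such a $j$ write
$$v\cdot\phi(y)=\frac{\xi^j}{\sqrt{\mu_{2j}}}+\frac{\xi^{j+1}}{\sqrt{\mu_{2j+2}}},\qquad\|v\|^2\le2\gamma^{-2k}.$$
Replacing $y$ by $-y$ reverses the relative sign of the two terms. Hence (3) gives
$$v^{\mathsf T}Bv\le2-1+\lambda\|v\|^2\le\tfrac54 .$$
Denote by primes the moments at the end of the phase. As $\xi>0$, Lemma 5 gives
$$\frac{\mu'_{2j}}{\mu_{2j}}+\frac{\mu'_{2j+2}}{\mu_{2j+2}}\le v^{\mathsf T}A_Lv\le1.6 .$$
No moment increases, so the phase multiplies $\prod_{j=0}^k\mu_{2j}$ by at most $0.64$. This product is initially at most $m^{k+1}$. It is at least $\gamma^{k(k+1)}$ as long as a pattern is active, and the bound follows. ∎

**Theorem 3.** *For all large $d$ and every $\gamma$ there is a $(d,\gamma,1/40)$-learner with work $d^{O(\log d)}$ and time $\log(1/\gamma)\,\mathrm{polylog}\,d$.*

*Proof.* Run the number of phases given by Lemma 6. Since $\log(1/\gamma)=O(d\log d)$, we have $L=O(\log^3d)$. The total number of rounds is thus $r=\log(1/\gamma)\,\mathrm{polylog}\,d\le d^2$.

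For a point $x$, take the first recorded pair with $\max\{f(x),f(-x)\}>\theta$ and put
$$H(x)=\mathbf 1[f(x)>\theta]-\mathbf 1[f(-x)>\theta].$$
If there is no such pair, put $H(x)=0$. We predict $H(x)$, tossing a coin when it is zero. Because $H$ is odd, the success probability is $(1+\mathbb E H(y))/2$.

A round deactivates at most $\nu_+(\theta)+\nu_-(\theta)$ patterns. The sum of $H$ over them is
$$\nu_+(\theta)-\nu_-(\theta)\ge\tfrac1{17}\big(\nu_+(\theta)+\nu_-(\theta)\big).$$
The training average of $H$ is therefore at least $1/17$.

The function $H$ is determined by $2r$ threshold tests, each from a class of VC dimension at most $n^2$. By the Vapnik–Chervonenkis inequality [25], the expected difference between its training average and its mean is
$$O\Big(\sqrt{rn^2\ln m/m}\Big)=o(1).$$
The advantage is thus at least $1/34-o(1)$.

Each round involves sums, comparisons, one matrix inverse and one matrix power, on rational data of total length $2^{O(k^2)}$. These can be computed exactly in size $2^{O(k^2)}$ and depth $k^{O(1)}$ [5]. The candidates for $\theta$, namely 0 and the values $f(\pm y)$, are tested in parallel. The matrices are always recomputed from the active set, so bit lengths do not grow. The hypothesis is evaluated by performing all its tests in parallel. ∎

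Boosting [11] raises the accuracy to any constant below 1 in a constant number of further stages. Along the sequence of Corollary 1 we have $\mathrm{polylog}\,d=(\log(1/\gamma))^{o(1)}$. Under (H2) and (S2), and for any $\rho>2$, the optimal parallel time along that sequence is therefore $(\log(1/\gamma))^{1\pm o(1)}$.

## 5 Conclusions

We reduced the evaluation of arbitrary circuits to the prediction of one label in a noiseless linear classification problem, at a cost of polylogarithmically many bits of margin per level. Under the stated assumptions, no choice of update rule, feature map or hypothesis allows general halfspaces to be learned with polynomial work in polylogarithmic time. With quasi-polynomial work, the nearly linear dependence on $\log(1/\gamma)$ is also attained.

The lower bounds are conditional, and the hard instances have margins smaller than any inverse polynomial in $d$. They do not settle the question of Long and Servedio [18], who ask for time polylogarithmic in $d$ and $1/\gamma$ with work polynomial in $d$ and $1/\gamma$. It also remains open whether (S1) alone suffices for part 1 of Corollary 1.
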